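# Second- and Higher-Order Stationarity from Polynomially Many Comparisons: Direct Search for Finite Max-Type Objectives under Hidden Smooth Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A direct search asks whether a trial point is feasible and whether it is better than another point. We show that polynomially many such queries suffice for approximate optimality of any fixed order $p\ge2$. The objective is a maximum of at most $m$ functions of class $C^{p+1}$, and the feasible set in $\mathbb R^n$ is defined by at most $m$ inequalities of that class. We assume an interior starting point, a compact level set, and the Mangasarian–Fromovitz condition, with known regularity constants. Convexity, linear independence and strict complementarity are not needed.

We construct a deterministic mesh adaptive direct search all of whose limit points $\hat x$ satisfy $f(y)\ge f(\hat x)-O(\|y-\hat x\|^{p+1})$ for nearby feasible $y$. They therefore satisfy the Lagrangian second-order necessary condition on the whole critical cone. With a suitable initial mesh, an iterate satisfying this inequality down to a small distance $\delta$ is reached after a number of queries polynomial in $n$, $m$ and $1/\delta$. For a smooth objective, $p=2$ and gradient tolerance $\varepsilon=\delta^2$, the bound is $O(m^3n^2\varepsilon^{-3/2})$ up to logarithms. The bounds count queries, not arithmetic operations. Two examples show that dense poll directions alone do not ensure second-order stationarity.

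**Key words.** mesh adaptive direct search, hidden constraints, comparison oracle, nonsmooth optimization, second-order optimality conditions, evaluation complexity

## 1. Introduction

We study the problem

$$\min_{x\in\Omega}f(x),\qquad f=\max_{j\in J}f_j,\qquad \Omega=\{x\in\mathbb R^n: c_i(x)\le0,\ i\in I\},\tag{1.1}$$

where the $f_j$ and $c_i$ are smooth and $|I|,|J|\le m$. The algorithm never sees a value of any of these functions, nor of $f$. Let $f_\Omega$ equal $f$ on $\Omega$ and $+\infty$ elsewhere. A *query* is a question of the form "is $f_\Omega(y)<\infty$?" or "is $f_\Omega(y)<f_\Omega(z)$?", and it is answered exactly.

This is the information on which mesh adaptive direct search (MADS) [5] bases its decisions. Abramson and Audet [1] asked whether it leads to second-order stationary points. Because the barrier hides the constraint gradients, they set the Lagrangian aside and used a necessary condition along feasible line segments. That condition does not see the curvature of the boundary. Their analysis also gives no bound on cost, and we show in Section 6 that its hypothesis of dense directions is insufficient.

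Later second-order direct searches [3, 12] treat smooth unconstrained problems and estimate curvature from function values. The covering step of [7] gives local minimizers in the limit, but it works by filling a ball with trial points, at a cost exponential in $n$. Comparisons are known to find stationary points and escape saddles of smooth unconstrained functions [21, 23]; see also the first-order theory in [20]. Higher-order methods for maxima of unknown smooth functions [11, 16] are supplied with derivatives of an active piece. We know of no earlier polynomial bound for second-order optimality from comparisons, either under hidden nonlinear constraints or for a nonsmooth maximum.

This paper gives such a bound with both difficulties present, for every fixed order. It assumes an interior starting point, a compact level set, and a uniform Mangasarian–Fromovitz condition with known constants. The algorithm is deterministic, and all of its new work is done in the SEARCH step.

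The main obstacle is that comparisons cannot identify the Taylor polynomial of a piece. They cannot even tell whether two distant points lie on the same piece. We show that they do confine the polynomial to a subspace of dimension $p$, whatever the value of $n$. A counting argument then shows that this is enough to minimize the maximum without identifying the pieces.

Several ingredients have precedents. Locating a boundary by bisection is standard for membership oracles [15]. Separating polynomials in unlabeled data follows the idea of [4], and adding Taylor models one at a time is familiar from [11]. Measuring a point against a reference segment goes back to Wold [22]. Lemma 4.6 combines a selection in the style of the sunflower lemma [10] with a volume argument like those used for the eluder dimension [19]. Lemma 4.7 adapts the inference method of [14].

Section 2 gives the assumptions and recalls the optimality conditions. Section 3 collects three tools, and Section 4 constructs the SEARCH step. The convergence and complexity results are in Section 5, followed by examples in Section 6 and remarks in Section 7.

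**Notation.** The integer $p\ge2$ is fixed, and $n\ge2$. All polynomials have degree at most $p$. We write $B_t(x)$ for the closed Euclidean ball, $\|P\|_A=\sup_A|P|$, and $\operatorname{aco}A=\operatorname{conv}(A\cup-A)$. The cube $[-1,1]^d$ is denoted by $Q$, with $d$ clear from the context. Derivatives are measured in operator norm.

## 2. Assumptions and Existing Optimality Conditions

All results for (1.1) use the following assumptions, with constants $L\ge2$ and $0<\kappa\le\frac12$. The algorithm is given $p,m,L,\kappa$ and the radius of a feasible ball around $x_0$.

**A1.** The initial point $x_0$ is interior to $\Omega$, and $X_0=\{x\in\Omega:f(x)\le f(x_0)\}$ is compact.

**A2.** The $f_j$ and $c_i$ are $C^{p+1}$ on $\mathbb R^n$. On $X=X_0+B_\kappa(0)$, their derivatives of orders $1,\dots,p+1$ have norm at most $L$. Moreover, $\|\nabla c_i(z)\|\ge1$ whenever $z\in\Omega\cap X$ and $c_i(z)=0$.

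**A3.** For each $x\in X_0$ there is a unit vector $v$, unknown to the algorithm, such that $B_{\kappa t}(y+tv)\subset\Omega$ for all $y\in\Omega\cap B_\kappa(x)$ and $0\le t\le\kappa$.

Assumption A3 is a uniform version of the nonempty hypertangent cone required in [1, 5]. Together with A2 it gives $\nabla c_i(x)^Tv\le-\kappa$ for the active constraints, which is the Mangasarian–Fromovitz condition. Conversely, suppose that A1 holds, the data are $C^{p+1}$, and this condition holds on $X_0$. Compactness then gives A2 and A3 after the $c_i$ are rescaled.

DEFINITION 2.1. *Let $x\in\Omega$ and $\mathcal L=\sum_j\alpha_jf_j+\sum_i\lambda_ic_i$. A* multiplier for $g\in\mathbb R^n$ *is a pair $(\alpha,\lambda)\ge0$, supported on the indices active at $x$, with $\sum_j\alpha_j=1$ and $\nabla\mathcal L(x)=g$. A direction $d$ is* critical *if $\nabla f_j(x)^Td\le g^Td$ and $\nabla c_i(x)^Td\le0$ for all active $j$ and $i$.*

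*We call $x$ an* $(\varepsilon_1,\varepsilon_2)$-second-order point *if, for some $g$ with $\|g\|\le\varepsilon_1$, multipliers exist and each critical $d$ satisfies $d^T\nabla^2\mathcal L(x)d\ge-\varepsilon_2\|d\|^2$ for at least one of them.*

The next result is the classical necessary condition [6, Chapters 3 and 5], applied to $\min\{t:f_j(x)\le t,\ c_i(x)\le0\}$.

THEOREM 2.2. *If the data are $C^2$, every local minimizer of (1.1) that satisfies the Mangasarian–Fromovitz condition is a $(0,0)$-second-order point.*

## 3. Preliminary Results

We use the Remez inequality of Brudnyi and Ganzburg [8]: for a polynomial $P$ on $\mathbb R^d$ and a set $A\subset Q$ of positive measure,

$$\|P\|_Q\le\big(4d\operatorname{vol}Q/\operatorname{vol}A\big)^p\,\|P\|_A.\tag{3.1}$$

Restricting $P$ to lines through the origin also gives the standard bounds

$$\|P\|_{\lambda Q}\le(2\lambda)^p\|P\|_Q\quad(\lambda\ge1),\qquad\|D^kP(0)\|\le C_p\|P\|_Q.\tag{3.2}$$

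Put $N_0=\binom{n+p}{p}$ and $N=2pN_0$.

LEMMA 3.1. *For $1\le d\le n$ and $M\ge N$, there is a set $\Xi\subset Q$ of $M$ points, called a* pattern, *such that*

$$\|P\|_Q\le\Lambda\|P\|_A,\qquad\Lambda=13(4nM)^{2p},$$

*for every polynomial $P$ and every $A\subset\Xi$ with $|A|\ge N$.*

*Proof.* Let $t=1/\Lambda$. The polynomials with $\|P\|_Q=1$ have a $t$-net of size at most $(3/t)^{N_0}$. Draw $M$ independent uniform points of $Q$. If the conclusion fails, some member of the net has absolute value at most $2t$ at $N$ of these points. By (3.1), the probability of this is at most

$$(3/t)^{N_0}M^N\big(4n(2t)^{1/p}\big)^N=(12/13)^{N_0}<1.\qquad∎$$

Patterns are fixed in advance and cost no queries.

LEMMA 3.2. *Let $g$ be $C^{p+1}$ near $0$, with $g(0)=0$. Let $\nu$ be a unit vector and $A\ge2$. Suppose that $\partial_\nu g(0)\ge1/A$ and $\|D^kg(0)\|\le A$ for $1\le k\le p+1$. Define $\psi$ near $0\in\nu^\perp$ by $\psi(0)=0$ and $g(\zeta+\psi(\zeta)\nu)=0$. Then $\|D^k\psi(0)\|\le A^b$ for $k\le p+1$, where $b$ depends only on $p$.*

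*If two such functions have derivatives at $0$ of order at most $p$ that differ by at most $\epsilon$, the corresponding derivatives of their implicit functions differ by at most $A^b\epsilon$.*

*Proof.* Differentiate the defining identity $k$ times and solve for $D^k\psi(0)$. By induction, it is a sum of compositions of derivatives of $g$ of order at most $k$, multiplied by powers of $1/\partial_\nu g(0)$. The numbers of terms and factors depend only on $k$. Both bounds follow. ∎

LEMMA 3.3. *Let $K=-K$ be a convex body in a space of dimension $p$. Let $\lambda$ be a linear form with $|\lambda|\le1$ on $K$. Then, for every vector $u$,*

$$\operatorname{vol}\operatorname{aco}(K\cup\{u\})\ge\frac{|\lambda(u)|}{p}\operatorname{vol}K.$$

*Proof.* Take $\lambda$ as a coordinate, and let $s$ be the volume of the section $K\cap\ker\lambda$. By Brunn's theorem this is the largest of the parallel sections, so $\operatorname{vol}K\le2s$. The double cone over it with apexes $\pm u$ has volume $2s|\lambda(u)|/p$. ∎

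## 4. A Search Step Based on Comparisons

From now on, $C,C_0,C_1,C_2$ denote constants depending only on $p,L,\kappa$. Fix $x\in X_0$ and a radius $0<\delta\le\bar\delta=1/(C_0\sqrt n)$. Put

$$\sigma=\frac{\delta}{2\sqrt n},\qquad\rho=\frac{15\delta}{\kappa},\qquad\eta=C_1\delta^{p+1}.$$

We first choose $C_1\ge8L$ large enough for the Taylor estimates below. We then choose $C_0$ so that

$$8L\rho^2\le\sigma,\qquad36L^2\rho\le\kappa,\qquad5\eta\le\kappa\delta.\tag{4.1}$$

The symbol $\Pi$ stands for a bound of the form $(Cmn/\delta)^b$, with $b$ depending only on $p$. Finitely many such bounds occur, and none depends on the sampling radius $r$. We may therefore choose

$$r=\big(\delta/(C_2mn)\big)^{b'},\qquad\omega=\omega(\delta)=r^{p+1},$$

with $C_2$ and $b'=b'(p)$ so large that every term $\Pi r$ below is at most $\delta^{p+1}/(100\sqrt n)$.

Queries are made on a mesh $x_0+\Delta\mathbb Z^n$ with $\sqrt n\,\Delta\le\omega$. A requested point $y$ is replaced by a nearest mesh point $[y]$, called a *trial point*. Thus $\|[y]-y\|\le\omega$.

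To treat smooth and nonsmooth objectives together, set

$$(\mu,G(\delta))=\begin{cases}(1,\ 1)&\text{if it is known that }|J|=1,\\(m^3,\ \delta^{-2p^2})&\text{otherwise.}\end{cases}\tag{4.2}$$

DEFINITION 4.1. *A point $a$ is a* $\delta$-anchor *for $x$ if $B_\sigma(a)\subset\Omega$ and $\|a-x\|\le10\delta/\kappa$.*

The rest of this section proves the following result.

THEOREM 4.2. *Assume A1–A3. Let $x\in X_0$ and $\delta\le\bar\delta$, and let $a$ be a $\delta$-anchor for $x$. There is a deterministic procedure, using at most $Cm^3n^pG(\delta)\log^4(mn/\delta)$ queries on the mesh, with these properties.*

1. *Its best feasible trial point has value at most $\min_{\Omega\cap B_\delta(x)}f+C\mu\delta^{p+1}$.*
2. *It returns a point $a^+$ with $B_\sigma(a^+)\subset\Omega$ and $\|a^+-x\|\le3\delta/\kappa$.*
3. *Every trial point lies in $B_{11\delta/\kappa}(x)$ and has $a$ or $a^+$ as a $\delta$-anchor.*

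### 4.1. Cuts from feasibility queries

LEMMA 4.3. *Given an infeasible $y\in B_{3\delta/\kappa}(x)$, at most $Cm^2n^p\log(mn/\delta)$ queries produce a set $\Theta$, called a* cut, *such that*

1. *$\Theta$ contains every $w\in B_\rho(x)$ with $B_{3\eta}(w)\subset\Omega$;*
2. *for some $i\in I$, we have $c_i<0$ on $\Theta$ and $c_i\ge0$ at some point of $B_\eta(y)$.*

*All trial points lie within $\sigma$ of the segment $[a,y]$.*

*Proof.* Let $\ell=\|y-a\|\le13\delta/\kappa$ and $u=(y-a)/\ell$. Identify $u^\perp$ isometrically with $\mathbb R^{n-1}$, and consider the cylinder

$$Z=\{a+\xi+tu:\ \xi\in2rQ,\ 0\le t\le\ell+\sigma\}\subset B_{11\delta/\kappa}(x).$$

Let $I'$ index the constraints that vanish somewhere on $Z\cap\Omega$. It is nonempty, because $[a,y]$ leaves $\Omega$.

*Step 1: the boundary is a graph.* Let $z=a+\xi+tu\in Z\cap\Omega$ be a zero of $c_i$, and put $g=\nabla c_i(z)$. Since $a+\sigma g/\|g\|$ is feasible, Taylor's theorem gives

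$$0\ge g^T(a-z)+\sigma\|g\|-L\rho^2/2.$$

Hence $t\,g^Tu\ge\sigma/2$, and $g^Tu\ge\sigma/(2\rho)$. By (4.1),

$$\partial_uc_i\ge\frac{\sigma}{2\rho}-2L\rho\ge\frac{\sigma}{4\rho}\qquad\text{on }B_\rho(x).$$

For $i\in I'$ and $\xi\in2rQ$, the function $t\mapsto c_i(a+\xi+tu)$ therefore has exactly one zero $h_i(\xi)$ in this ball. By Lemma 3.2, the derivatives of $h_i$ through order $p+1$ are bounded by $\Pi$.

Let $h=\min_{i\in I'}h_i$. Then $\sigma\le h(0)<\ell$ and $|h(\xi)-h(0)|\le\Pi r$. Points of $Z$ with $t>h(\xi)$ are infeasible. Each line is feasible at $t=0$, and it first leaves $\Omega$ at a zero of a constraint in $I'$. Thus $Z\cap\Omega$ is exactly the part of $Z$ where $t\le h(\xi)$.

Bisection on $[\sigma/2,\ell+\sigma/2]$ now measures $h(\xi)$, for $\xi\in rQ$, in $O(\log(1/\omega))$ queries. The error, including rounding, is at most $\Pi\omega$.

*Step 2: isolating one constraint.* Measure $h$ on $r\Xi$, where $\Xi$ is a pattern of size $m^2N$. Label each point by an index attaining the minimum there. These labels are unknown to the algorithm. Each measurement is within a known tolerance $\epsilon=\Pi r^{p+1}$ of the Taylor polynomial at $0$ of the corresponding $h_i$.

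Some polynomial therefore matches at least $mN$ measurements to within $\epsilon$. Let $P$ be any polynomial that does so. At least $N$ of its matched points share a label $i$. Lemma 3.1 and (3.2) give

$$\|D^kP(0)-D^kh_i(0)\|\le\Pi r\quad(0\le k\le p).\tag{4.3}$$

Since $h_i=h$ somewhere on $rQ$, we also have $h_i(0)\le\ell+\Pi r$. Hence $c_i(y+\eta u)\ge0$.

*Step 3: extending the model.* Put $z=a+h_i(0)u$ and $\tilde z=a+P(0)u$. Let $\nu$ be the normalized gradient of $t-P(\xi)$ at $\tilde z$, and let $\pi$ be the projection onto $\nu^\perp$. By (4.3), $\nu$ is within $\Pi r$ of the normalized gradient of $c_i$ at $z$. Also $\|\nabla c_i(z)\|\ge1-2L\rho$. It follows that $\partial_\nu c_i\ge\frac12$ on $B_{\kappa/(4L)}(z)$.

By (4.1), for $\zeta\in\nu^\perp$ with $\|\zeta\|\le3\rho$, this ball contains a unique zero $z+\zeta+\psi(\zeta)\nu$ of $c_i$. Lemma 3.2 bounds the derivatives of $\psi$ through order $p+1$ by $C$. The function

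$$\bar c(w)=\nu^T(w-z)-\psi(\pi(w-z))$$

has the same sign as $c_i$ on $B_{2\rho}(x)$.

Near $\tilde z$, write the known surface $t=P(\xi)$ as a graph over $\tilde z+\nu^\perp$. Let $\Psi$ be the Taylor polynomial of this graph at $0$. By (4.3) and Lemma 3.2, the derivatives of $\Psi$ and $\psi$ at $0$ agree through order $p$ to within $\Pi r$. The known polynomial

$$q(w)=\nu^T(w-\tilde z)-\Psi(\pi(w-\tilde z))$$

thus satisfies $|q-\bar c|\le C\rho^{p+1}+\Pi r\le\eta$ on $B_\rho(x)$.

Take $\Theta=\{w\in B_\rho(x):q(w)\le-2\eta\}$. Then $c_i<0$ on $\Theta$. If $w\in B_\rho(x)$ and $B_{3\eta}(w)\subset\Omega$, then $\bar c(w)+3\eta=\bar c(w+3\eta\nu)\le0$, so $w\in\Theta$. ∎

The procedure keeps a list of cuts, initially empty. Call $w$ *admissible* if $\|w-x\|\le5\delta/(2\kappa)$ and every cut contains $B_{2\eta}(w)$. By Lemma 4.3,

$$\|w-x\|\le5\delta/(2\kappa)\ \text{ and }\ B_{5\eta}(w)\subset\Omega\quad\Longrightarrow\quad w\text{ is always admissible.}\tag{4.4}$$

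Outside Lemma 4.3, every trial point will lie within $\eta$ of a currently admissible point. When such a trial point $y$ is infeasible, we interrupt the current operation and add a cut. All earlier cuts contain $B_\eta(y)$, so the index $i$ of the new cut differs from theirs. **There are therefore at most $m$ interruptions.**

### 4.2. What comparisons reveal about a piece

For polynomials, write $\|T\|=\|T\|_{B_{2\delta}(x)}$. Let $E$ be the space of polynomials vanishing at $x$. Let $T_j\in E$ be the Taylor polynomial of $f_j-f_j(x)$ at $x$. By the choice of $C_1$,

$$\|f_j-f_j(x)-T_j\|_{B_{2\delta}(x)}\le\eta/4,\qquad\|T_j\|\le\eta/(2\delta^p).\tag{4.5}$$

A *probe* at an admissible $y\in B_{2\delta}(x)$, with a pattern $\Xi\subset\mathbb R^n$, proceeds as follows. Test the points $w_\xi=[y+r\xi]$, $\xi\in\Xi$. Find a best one $w^-$ and a worst one $w^+$, and put $z(t)=(1-t)w^-+tw^+$. For each $\xi$, bisect $[0,1]$ while maintaining

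$$f([z(t_0)])\le f(w_\xi)\le f([z(t_1)]),$$

until $t_1-t_0\le\omega$. Record $t(\xi)=t_0$. Then

$$|f(w_\xi)-f(z(t(\xi)))|\le3L\omega.\tag{4.6}$$

Monotonicity along the segment is not needed. A probe costs $O(|\Xi|\log(1/\omega))$ queries, and its trial points lie within $2r\sqrt n$ of $y$.

DEFINITION 4.4. *A polynomial $T\in E$* fits *a set $A\subset\Xi$ at $y$ if there are polynomials $P$ on $\mathbb R^n$ and $\varphi$ on $\mathbb R$ such that $\|P-T\|\le\eta$ and*

$$|P(y+r\xi)-\varphi(t(\xi))|\le6L(2r\sqrt n)^{p+1}\qquad\text{for all }\xi\in A.$$

A polynomial that fits $A$ also fits every subset of $A$.

LEMMA 4.5. *The following hold for a completed probe at $y$.*

1. *The pattern splits into at most $m^2$ classes, each fitted by some $T_j$ with $f_j(y)\ge f(y)-\eta$. If $|J|=1$, one class suffices.*
2. *If $A\subset\Xi$ and $|A|\ge N$, the recorded data determine a subspace $V\subset E$ of dimension $p$ such that every $T$ fitting $A$ is within $4\eta$ of $V$.*

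*Proof.* Classify $\xi$ by a pair $(j,j')$, with $j$ active at $w_\xi$ and $j'$ active at $z(t(\xi))$. Then $f_j(y)\ge f(y)-4Lr\sqrt n$. Let $P_j$ be the Taylor polynomial of $f_j$ at $y$. By Taylor's theorem and (4.6), the polynomials

$$P=P_j-f_j(x),\qquad\varphi(t)=P_{j'}(z(t))-f_j(x)$$

show that $T_j$ fits the class. This proves the first claim.

For the second, we may assume $|A|=N$. Let $\mathcal R$ map data $v\in\mathbb R^A$ to their least squares polynomial on $y+rA$. This map is linear and reproduces polynomials. Lemma 3.1 and (3.2) give

$$\|\mathcal Rv\|\le(2/r)^p\Lambda\sqrt N\,\|v\|_\infty.$$

All patterns used below have size at most $\Pi$, so $\Lambda\le\Pi$. If $T$ fits $A$, the polynomial $F=\mathcal R(\varphi\circ t)$ therefore satisfies $\|P-F\|\le\Pi r\le\eta$. Hence $\|T-F\|\le2\eta$. Since $T(x)=0$, we get $\|T-(F-F(x))\|\le4\eta$.

Finally, $F-F(x)$ lies in the span of the $p$ polynomials $\mathcal R(t^k)-\mathcal R(t^k)(x)$, $1\le k\le p$. Enlarge this span to dimension $p$ if necessary. ∎

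### 4.3. Objectives with several pieces

Put

$$H=\delta^{-p^2},\qquad\beta=10p,\qquad R=\beta(4\beta m)^3.$$

Let $k_0$ be the least integer with $(4\beta m)^{3k_0}>H$. All probes in this subsection use a pattern of size

$$M=m^{2k_0}N\le m^2H^{2/3}N.$$

Suppose that probes have been completed at $y_1,\dots,y_{t-1}$. Call $y\in B_{2\delta}(x)$ *promising* if there is a family $\mathcal F\subset E$ of at most $m$ polynomials, each of norm at most $\eta/(2\delta^p)$, with the following property. For every $s<t$, the pattern splits into at most $m^2$ classes, each fitted at $y_s$ by some $T\in\mathcal F$ with

$$T(y_s)-T(y)>R\eta.$$

Before the first probe, every point is promising. Taking $\mathcal F=\{T_j:j\in J\}$ and using (4.5) and Lemma 4.5 shows that

$$f(y)<\min_{s<t}f(y_s)-(R+2)\eta\quad\Longrightarrow\quad y\text{ is promising.}\tag{4.7}$$

The procedure probes admissible promising points, in any order, until none remains. The next lemma is the central estimate. Its bound does not involve $n$.

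LEMMA 4.6. *At most $H^{4/3}$ probes are completed.*

*Proof.* Let $S_0$ index any finite initial sequence of at least two completed probes. Put $A_{s,0}=\Xi$ for $s\in S_0$. We construct nested nonempty index sets $S_k$, nested sets $A_{s,k}$, and polynomials $U_k$.

Suppose that $|S_{k-1}|\ge2$. Let $t$ be its largest element, and let $\mathcal F$ be a family that made $y_t$ promising. For each other $s\in S_{k-1}$, one of the corresponding classes contains at least a fraction $m^{-2}$ of $A_{s,k-1}$. Call this intersection $A_{s,k}$, and associate with $s$ the member of $\mathcal F$ assigned to that class. One polynomial $U_k$ is associated with at least $|S_{k-1}|/(2m)$ indices.

Let $R_k\eta$ be the oscillation of $U_k$ on $\{y_s:s\in S_{k-1}\}$. This set includes $y_t$, so $R_k>R$. Divide the range into at most $2R_k$ intervals of length at most $\eta$. Among the indices associated with $U_k$, we obtain a set $S_k$ on which $U_k(y_s)$ oscillates by at most $\eta$, with

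$$|S_k|\ge\frac{|S_{k-1}|}{4mR_k}.\tag{4.8}$$

Stop at the first $k$ for which $|S_k|=1$ or $k=k_0$, and choose $s\in S_k$. All of $U_1,\dots,U_k$ fit $A_{s,k}$ at $y_s$, and $|A_{s,k}|\ge N$. Lemma 4.5 gives a single subspace $V$ of dimension $p$ and elements $\tilde U_l\in V$ with $\|\tilde U_l-U_l\|\le4\eta$. Define

$$K_0=\{U\in V:\|U\|\le\eta\},\qquad K_l=\operatorname{aco}(K_{l-1}\cup\{\tilde U_l\}).$$

Let $\lambda_l$ be a difference of evaluations at two points indexed by $S_{l-1}$, chosen so that $\lambda_l(U_l)=R_l\eta$. For $1\le i<l$ we have $S_{l-1}\subset S_i$, and so $|\lambda_l(U_i)|\le\eta$. Consequently,

$$|\lambda_l|\le9\eta\ \text{ on }K_{l-1},\qquad\lambda_l(\tilde U_l)\ge(R_l-8)\eta\ge0.9R_l\eta.$$

Lemma 3.3 gives $\operatorname{vol}K_l\ge(R_l/\beta)\operatorname{vol}K_{l-1}$. On the other hand, $\|\tilde U_l\|\le\eta\delta^{-p}$, so $K_k\subset\delta^{-p}K_0$. Therefore

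$$(4\beta m)^{3k}\le\prod_{l=1}^k\frac{R_l}{\beta}\le H.$$

This forces $k<k_0$, and hence $|S_k|=1$. By (4.8),

$$|S_0|\le\prod_{l=1}^k4mR_l\le(4\beta m)^kH\le H^{4/3}.\qquad∎$$

### 4.4. Objectives with one piece

For a smooth objective, sorting replaces the power of $1/\delta$ by a power of its logarithm.

LEMMA 4.7. *Let $|J|=1$. At most $C(n^p\log(mn/\delta)+\log^4(1/\delta))$ queries either cause an interruption or produce a feasible trial point $b$ such that $f(b)\le f(y)+31\eta$ for all admissible $y\in B_{2\delta}(x)$.*

*Proof.* By A3 and (4.4), the ball $B_{2\delta}(x)$ contains an admissible point. Probe it with a pattern of size $N$. Lemma 4.5 gives a known space $V$ of dimension $p$ containing an unknown $U$ with $\|U\|\le\eta\delta^{-p}$. For $y\in B_{2\delta}(x)$, both $f(y)$ and $f([y])$ are within $5\eta$ of $f(x)+U(y)$.

Let $\theta_y\in V^*$ be evaluation at $y$, so that $\|\theta_y\|\le1$. Let $K_0$ be the ball of radius $\delta^p$ in $V^*$. Choose a set $Y$ of at most $(3\delta^{-p})^p$ admissible points of $B_{2\delta}(x)$ whose evaluations form a $\delta^p$-net for those of all such points. Every admissible $y\in B_{2\delta}(x)$ then satisfies $f(y)\ge\min_Yf-11\eta$.

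For a tuple $(y_1,\dots,y_k)$ in $Y$, put

$$d_s=\theta_{y_s}-\theta_{y_1},\qquad K_s=\operatorname{aco}(K_0\cup\{d_1,\dots,d_s\}).$$

Say that the tuple *covers* $y$ if $\theta_y-\theta_{y_s}\in K_s$ for some $s$. Suppose that the tuple is sorted by nondecreasing $f([y_s])$. Every $\theta\in K_s$ then satisfies $|\theta(U)|\le f([y_s])-f([y_1])+10\eta$. Hence

$$f(y)\ge f([y_1])-20\eta\qquad\text{for every covered }y.\tag{4.9}$$

Every sorted sample is covered by a subtuple of length at most $k_1=\lceil C\log(1/\delta)\rceil$. To see this, scan the sample and keep each point not covered by those already kept. Index the kept points consecutively. The vectors $d_t$ with $t>s$ have pairwise differences outside $K_s$. By a volume comparison, at most $(4p+1)^p$ of them lie in $2pK_s$. By Lemma 3.3, the volume of $K_s$ therefore doubles within every $(4p+1)^p+1$ steps. Since $K_s\subset2\delta^{-p}K_0$, the bound on the length follows.

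There are at most $(|Y|+1)^{k_1}$ tuples of length at most $k_1$. Consider those covering less than half of $Y$. By a union bound, some nonempty sample of $O(\log^2(1/\delta))$ points contains an uncovered point for each of them. Choose such a sample, which requires no queries, and then test and sort it.

Its short covering subtuple must cover at least half of $Y$. Delete the covered points and repeat. After $O(\log(1/\delta))$ rounds, $Y$ is empty, and (4.9) proves the claim. ∎

### 4.5. Proof of Theorem 4.2

The procedure first constructs $a^+$. Choose $a'\in B_{2\delta/\kappa}(x)$ such that $a'$ and all $a'\pm\delta e_l$, $1\le l\le n$, are admissible. By A3 and (4.4), the point $x+(2\delta/\kappa)v$ is always a possible choice. Test these $2n+1$ points, choosing again after any interruption. When all the trial points are feasible, set $a^+=[a']$.

Suppose that $B_\sigma(a^+)\not\subset\Omega$. Then some $z\in\Omega\cap B_\sigma(a^+)$ has $c_i(z)=0$ for some $i$. Let $g=\nabla c_i(z)$, and choose a signed coordinate vector $e$ with $g^Te\ge\|g\|/\sqrt n$. Then

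$$c_i([a'+\delta e])\ge\|g\|\big(\delta/\sqrt n-\sigma-2\omega\big)-2L\delta^2>0,$$

a contradiction. This proves property 2.

Next, run the procedure of Section 4.3. If $|J|=1$ is known, use Lemma 4.7 instead, restarting it after each interruption. There are at most $m$ cuts and interruptions. In the first case, the probes cost

$$O\big((H^{4/3}+m)M\log(1/\omega)\big)$$

queries. The stated query bound follows in both cases.

At termination, (4.7) or Lemma 4.7 shows that the best feasible trial point $b$ satisfies $f(b)\le f(w)+C\mu\eta$ for all admissible $w\in B_{2\delta}(x)$. For any $y\in\Omega\cap B_\delta(x)$, the point $w=y+(5\eta/\kappa)v$ is such a point, by A3, (4.1) and (4.4). Since $f(w)\le f(y)+5L\eta/\kappa$, property 1 follows.

Every trial point lies in $B_{3\delta/\kappa}(x)$, or within $\sigma$ of a segment $[a,y]$ with $y$ in that ball. A point of such a segment is within $9\delta/\kappa$ of $a$ or within $4\delta/\kappa$ of $y$. Since $\|a^+-x\|\le2\delta/\kappa+\omega$, property 3 follows. ∎

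## 5. New Stationarity Results for MADS

Choose $\delta_0\le\bar\delta$ with $B_{\delta_0}(x_0)\subset\Omega$, and put $\delta_j=2^{-j}\delta_0$.

> **A MADS ALGORITHM USING ONLY COMPARISONS**
>
> - INITIALIZATION: Choose $0<\Delta_0\le\omega(\delta_0)/\sqrt n$. Set $a_0=x_0$ and $k=0$.
> - SEARCH: For $j=0,1,\dots$, as long as $\sqrt n\,\Delta_k\le\omega(\delta_j)$, apply Theorem 4.2 at $x_k$ with radius $\delta_j$ on the mesh $x_0+\Delta_k\mathbb Z^n$. The first call uses $a_k$. Each later call uses the anchor returned by the preceding one.
> - POLL: If no trial point improves on $x_k$, test $x_k\pm\Delta_ke_l$ for $1\le l\le n$.
> - UPDATE: If some trial point improves on $x_k$, let $x_{k+1}$ be a best one and set $\Delta_{k+1}=\Delta_k$. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/2$. Of $a_k$ and the anchor returned by the first call, let $a_{k+1}$ be the nearer to $x_{k+1}$. Increase $k$ and return to the SEARCH.

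This is an instance of the framework of [1, 5], with coordinate directions and equal mesh and poll size parameters. Its iterates do not change if $f$ is composed with a strictly increasing function.

Each $a_k$ is a $\delta_0$-anchor for $x_k$. If $x_{k+1}$ comes from the first call, this is property 3 of Theorem 4.2. Otherwise $x_{k+1}$ is within $11\delta_0/(2\kappa)$ of $x_k$, and property 2 applies. Property 2 also supplies a valid anchor to each later call. The algorithm is therefore well defined.

THEOREM 5.1. *Assume A1–A3. Let $\mu$ and $G$ be as in (4.2), and put $\Gamma=f(x_0)-\min_\Omega f$.*

1. *The iterates have limit points, and every limit point $\hat x$ satisfies*
$$f(y)\ge f(\hat x)-C\mu\|y-\hat x\|^{p+1}\qquad\text{for all }y\in\Omega\text{ with }\|y-\hat x\|<\delta_0.\tag{5.1}$$

2. *Let $\delta$ be one of the $\delta_j$, and take $\Delta_0=\omega(\delta)/\sqrt n$. For all but at most $\Gamma\delta^{-(p+1)}$ indices $k$,*
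$$f(y)\ge f(x_k)-C\mu\max\{\delta,\|y-x_k\|\}^{p+1}\qquad\text{for all }y\in\Omega\cap B_{\delta_0}(x_k).\tag{5.2}$$
*The number of queries made before such an iterate is reached is at most*
$$C\,\Gamma\,m^3n^p\,G(\delta)\,\delta^{-(p+1)}\log^5(mn/\delta).\tag{5.3}$$

*Proof.* The iterates lie in the compact set $X_0$, which contains finitely many points of each mesh. Infinitely many iterations are therefore unsuccessful, and $\Delta_k\to0$. Thus each radius $\delta_j$ is used at all sufficiently late iterations. Whenever it is used,

$$f(x_{k+1})\le\min_{\Omega\cap B_{\delta_j}(x_k)}f+C\mu\delta_j^{p+1}.\tag{5.4}$$

Let $\hat x$ be a limit point. Then $f(\hat x)\le f(x_k)$ for all $k$. Given $y\ne\hat x$ as in (5.1), choose $j$ with $\delta_j/2\le\|y-\hat x\|<\delta_j$. Apply (5.4) at a late iterate so close to $\hat x$ that $y\in B_{\delta_j}(x_k)$. This proves (5.1).

For the second claim, every iteration uses all radii from $\delta_0$ down to $\delta$. At most $\Gamma\delta^{-(p+1)}$ iterations decrease $f$ by more than $\delta^{p+1}$. At any other iteration, apply (5.4) with the smallest $\delta_j\ge\max\{\delta,\|y-x_k\|\}$. This gives (5.2).

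All iterations before the first such index are successful, so the mesh size remains $\Delta_0$. Each of them makes $O(\log(1/\delta))$ calls to Theorem 4.2, which gives (5.3). ∎

COROLLARY 5.2. *Under A1–A3, every limit point is a $(0,0)$-second-order point. Every iterate satisfying (5.2) is within distance $\delta$ of a $(C\mu\delta^p,\,C\mu\delta^{p-1})$-second-order point whose objective value is no larger.*

*Proof.* Let $A=C\mu$ be the constant in (5.1) and (5.2). By (5.1), $\hat x$ is a local minimizer over $\Omega$ of $f+A\|\cdot-\hat x\|^{p+1}$. The added term is $C^2$, and its gradient and Hessian vanish at $\hat x$. Theorem 2.2 gives the first claim.

Now put $e(y)=2A\|y-x_k\|^{p+1}$, and let $x'$ minimize $f+e$ on $\Omega\cap B_{\delta_0}(x_k)$. By (5.2), $f+e>f(x_k)$ at the points of this set with $\|y-x_k\|\ge\delta$. Hence $\|x'-x_k\|<\delta$ and $f(x')\le f(x_k)$. In particular, $x'\in X_0$ is a local minimizer of $f+e$ over $\Omega$.

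Apply Theorem 2.2 to the pieces $f_j+e$, and take $g=-\nabla e(x')$. The claim follows from $\|\nabla e(x')\|\le C\mu\delta^p$ and $\|\nabla^2e(x')\|\le C\mu\delta^{p-1}$. ∎

For a smooth objective, take $p=2$ and $\varepsilon=\delta^2$. An iterate within $\sqrt\varepsilon$ of a $(C\varepsilon,C\sqrt\varepsilon)$-second-order point is then reached after

$$O\big(\Gamma m^3n^2\varepsilon^{-3/2}\log^5(mn/\varepsilon)\big)$$

queries. The exponent $3/2$ is that of cubic regularization with exact derivatives and no constraints [18]. In that setting it is optimal among dimension-independent bounds [9].

## 6. Examples

The first two examples show that Theorems 4.8 and 4.9 of [1], as stated in its 2005 preprint, need further hypotheses. The third shows that the two cases of (4.2) really differ.

### 6.1. An example where dense polling converges to a saddle point

Let $f(a,b)=a^2-b^2$ on $\mathbb R^2$. Choose integer vectors $z_l$ with nonzero first coordinate and $\|z_l\|^2\le2^l$, so that every integer vector with nonzero first coordinate occurs infinitely often. Let $s_l$ be the sign of the first coordinate of $z_l$, and write $t=2^{-l}$.

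At iteration $2l$, the incumbent is $(s_lt,0)$, the mesh size is $t^2$, and the poll size is $5t$. The SEARCH is empty. The POLL uses the four steps $(\pm4t,\pm2t)$, which positively span the plane, and the step $t^2z_l$.

The first four poll points have value at least $5t^2$. The last has value at least $t^2+2t^3-t^4\|z_l\|^2>t^2$. The iteration fails, and the mesh size is divided by four. At iteration $2l+1$, the SEARCH finds the better mesh point $(s_{l+1}t/2,0)$, and the mesh size is kept.

The iterates converge to the saddle point at the origin, and the refining directions are dense. This contradicts Theorem 4.8 of [1]. In its proof, a factor equal to the step length is lost between (4.5) and (4.6).

### 6.2. An example where every poll misses the curvature of the boundary

Let $f(a,b)=b+b^2-a^2/2$ and $\Omega=\{b\ge a^2/4\}$. The set is convex and the Hessian is nonsingular. The origin is not a local minimizer, since $f(a,a^2/4)=-a^2/4+a^4/16$.

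Start at the origin with an empty SEARCH. Consider any poll point in $\Delta\mathbb Z^2$ with $|a|\le\sqrt\Delta$, which is the usual relation between mesh and poll sizes [2, 5]. A feasible improving point would satisfy $0<b<a^2/2\le\Delta/2$. No mesh point does so.

The algorithm never moves, even with symmetric frames and dense refining directions. This contradicts Theorem 4.9 of [1]. Definition 2.1 does exclude the origin: its multiplier is $\lambda=1$, and $d^T\nabla^2\mathcal Ld=-\frac12$ for the critical direction $d=(1,0)$.

### 6.3. An example where a power of $1/\delta$ is necessary

PROPOSITION 6.1. *For small $\delta$, there is a family of problems satisfying A1–A3, with $x_0=0$, absolute constants $L,\kappa$, and $m=O(\log(1/\delta))$, that has the following property. Any method that, on each problem, finds with probability at least $2/3$ a feasible point of value less than $\min_{B_\delta(0)}f+\frac12\delta^{23/8}$ needs at least a constant times $\delta^{-1/4}$ queries in the worst case.*

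*Proof.* Let $\Omega$ be the unit ball. Put $h=\delta^{5/4}$, $h_j=(5/4)^jh$ and $b_j=(15/16)^jh^2$. Let $k$ be the least index with $h_{k+1}\ge2$. For $|a|\le\delta$, write $s=a-w_1$ and define

$$f(w)=\max\{-s,F_0(s),\dots,F_k(s)\},\qquad F_j(s)=b_j\big(1-(s/h_j-1)^2\big).$$

The pieces have uniformly bounded derivatives on $B_2(0)$, and $f=0$ when $s=0$.

On $[h_j,h_{j+1}]$ we have $F_j\ge b_{j+1}$, while all later pieces are at most $b_{j+1}$. Thus $f=\max_{i\le j}F_i$ there, and it is strictly decreasing in $s$. For $s\le-h$, we have $f=-s>h^2$.

Outside the slab $|w_1-a|<h$, the function $f$ is therefore a strictly increasing function of $w_1$ on $\Omega$. Its values there are at least $b_{k+1}\ge\frac12h^{2.3}=\frac12\delta^{23/8}$, because $15/16\ge(4/5)^{0.3}$.

Choose $a$ uniformly from $\lfloor\delta/h\rfloor$ values with disjoint slabs. Until a trial point enters the correct slab, the answers do not depend on $a$. The output must lie in that slab, so $q$ queries succeed with probability at most $(2q+1)/\lfloor\delta/h\rfloor$. ∎

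In this family $m^3\delta^{p+1}=o(\delta^{23/8})$. Hence, for nonsmooth objectives, the factor $G(\delta)$ in Theorem 4.2 cannot be replaced by a power of $\log(1/\delta)$.

## 7. Concluding Remarks

Under A1–A3, the barrier does not hide the classical optimality conditions. Feasibility tests and comparisons suffice to reach them deterministically and with polynomially many queries, even for a nonsmooth maximum with degenerate multipliers.

These results measure information, and the algorithm is not offered as a practical solver. Its internal choices are finite or semialgebraic problems that we do not solve in polynomial time. Some such cost is expected, since testing the second-order condition on the whole critical cone is NP-hard even for explicit quadratic programs [17]. The method needs exact comparisons and known constants, and it does not identify which iterates satisfy (5.2). We also assume more smoothness than the $C^{1,1}$ setting of [1], for which deterministic hardness results are known [13].

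Two questions remain. The first is the correct power of $1/\delta$ in Theorem 4.2 for nonsmooth objectives, which lies between $1/4$ and $2p^2$. The second is whether a method with inexpensive iterations can retain these guarantees for the weaker second-order condition on the lineality space of the critical cone.
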